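# String Stability of Connected Vehicle Platoons through a V2V Dead Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Headway rules for platoons with lossy vehicle-to-vehicle (V2V) links usually assign one packet reception rate to the whole road. In a tunnel or an urban canyon, however, all vehicles lose packets at the same place. We ask whether one finite dead zone can destabilize an otherwise string stable platoon, and find that the answer depends on the standstill distance. We study the linearized mean dynamics of three-gain cooperative adaptive cruise control with fixed gains, lag $\tau$, time headway $h$ and standstill distance $d>0$. First, we determine the per-vehicle growth factor of the maximum spacing error in the limit of a long zone. We also give conditions for an error bound independent of platoon length. Second, we show that crossing long zones without reception, at all speeds up to $V_{\max}$, requires $h+d/V_{\max}\ge2\tau$ for any gains, and that this bound is sharp. Finally, for such zones and $\tau<h\le7\tau/6$, we prove that suitable gains exist if and only if
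$$\frac1h+\frac1{h+d/V_{\max}}<\frac1\tau .$$
In this range, shortening the headway increases the spacing that the platoon needs.

## I. Introduction

A platoon saves road space only if its vehicles can follow closely without amplifying disturbances. The usual policy asks for a spacing $d+hv$ at speed $v$. Adaptive Cruise Control (ACC) maintains it with on-board sensors. Cooperative ACC (CACC) also receives the predecessor's acceleration by radio, and CACC+ listens to further vehicles.

We use the point mass model of Vegamoor, Rathinam and Darbha [1]. The position, velocity and acceleration of follower $i\ge1$ satisfy
$$\tau\dot a_i+a_i=\hat w_iK_aa_{i-1}-K_v(v_i-v_{i-1})-K_pe_i,\qquad e_i=x_i-x_{i-1}+d+hv_i. \tag{1}$$
Here $\hat w_i(t)\in\{0,1\}$ indicates reception, and $d$ includes the vehicle length.

The minimum string stable headway is $2\tau$ for ACC and $2\tau/(1+K_a)$ for ideal CACC [2]. For the mean dynamics with reception rate $\gamma$, it is $2\tau/(1+\gamma K_a)$ [1]. Other work treats controller design under random loss [3], string stability in expectation [4] and headway selection under noise [5]. In these works the link statistics do not vary along the road, and $d$ has no effect on string stability. In [1], $d$ is chosen afterwards to accommodate a uniform bound on the spacing errors, and urban canyons are named as an application.

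A canyon has finite length, so the headway rule does not apply to it directly. A slow disturbance takes time $h$ to pass from one vehicle to the next, and therefore drifts upstream along the road at speed $d/h$. It might leave the canyon after a bounded amount of amplification. Alternatively, the canyon might trap a wave that each arriving vehicle amplifies further. This paper asks which of these happens, and how large $d$ must be to prevent trapping.

Our three main contributions, all for linearized mean dynamics and sufficiently long zones, are the following:

- We find the exact limiting growth factor of the maximum spacing error, and conditions under which the uniform bound of [1] survives (Theorems 1 and 2).
- We prove the sharp necessary condition $h+d/V_{\max}\ge2\tau/(1+\gamma_0K_a)$, where $\gamma_0$ is the reception rate in the zone (Theorem 3). For $\gamma_0=0$ it extends to the averaged $r$-predecessor model, with disturbances entering through the first $r$ vehicles (Theorem 5).
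- We find the exact standstill distance required, optimized over all three gains, when $\gamma_0=0$ and $\tau<h\le7\tau/6$ (Theorem 4).

The closest work in traffic theory is that of Ward and Wilson [6], who classify instabilities of a homogeneous road as convective or absolute in the road frame. The principle that a long homogeneous segment is governed by ties between spatial decay rates is due to Schmidt and Spitzer [7] and Kulikovskii [8]. Sandstede and Scheel [9] developed it as the *absolute spectrum*. In general the ends of a segment can contribute further unstable modes. We prove that they do not change the growth factor here, and then address the design problem over all gains. Our determinant is modeled on those of Day [10] and Böttcher [11]. We also borrow a normal families argument from Sokal [12] and the idea of smoothing estimates from Kato [13].

## II. Maximum Spacing Errors in a String Crossing a Dead Zone

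### A. Dead Zone Model

In steady motion at speed $V$,
$$x_i(t)=V(t-i\theta),\qquad \theta=h+d/V.$$
We call $\theta$ the *time gap*. Let the zone occupy the road interval $[0,VL]$. We take $\mathbb E[\hat w_i(t)]=\gamma_0$ when $t-i\theta\in[0,L]$, and $\gamma_1$ otherwise. Evaluating the rate at the steady position is a linearization, because $\hat w_i$ multiplies a signal that vanishes in steady motion. The gains and headway stay fixed.

As in [1], different links are independent, while losses on one link may come in bursts. Since $a_{i-1}$ is independent of $\hat w_i$, the means satisfy (1) with $\hat w_i$ replaced by its expectation. All signals below are these means. Growth of the mean error implies growth of the expected maximum error. If $\gamma_0=0$ and $\gamma_1=1$, there is no randomness at all.

For $n=0,1$, put $k_n=\gamma_nK_a$ and $H_n=N_n/D$, where
$$N_n(s)=k_ns^2+K_vs+K_p,\qquad D(s)=\tau s^3+s^2+(K_v+K_ph)s+K_p .$$
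In Sections II and III we consider only *admissible* designs:

- $h,d,K_p>0$, $K_v\ge0$ and $0\le k_0<k_1<1$;
- $D$ is Hurwitz;
- $\|H_1\|_\infty\le1$, so the platoon is string stable on the open road.

Let $-\alpha$ be the largest real part of a zero of $D$. With $\nu=\tau\omega^2-K_ph$, expansion gives
$$\frac{|D(j\omega)|^2-|N_n(j\omega)|^2}{\omega^2}=\nu^2+\Big(\frac{1-k_n^2}{\tau}-2K_v\Big)\nu+K_p(1-k_n)\Big(\frac{(1+k_n)h}{\tau}-2\Big). \tag{2}$$

The platoon starts in steady motion. A *maneuver* is a bounded leader acceleration $a_0$ of finite duration.

**Definition.** The *growth factor* is
$$\rho_L=\max\Big\{1,\ \sup_{a_0}\limsup_{i\to\infty}\|e_i\|_\infty^{1/i}\Big\}.$$
The platoon *tolerates long zones* at speed $V$ if, for every sufficiently large $L$, there is a constant $C_L$ such that $\|e_i\|_\infty\le C_L\|a_0\|_2$ for all $i$ and all maneuvers.

### B. Propagation in the Frame of the Road

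Let $y_i(t)=a_i(t+(i+1)\theta)$. Let $\chi$ be the indicator of $[0,L]$, and let $F_n$ be the operator on $\mathcal L_2(\mathbb R)$ with transfer function $f_n(s)=e^{\theta s}H_n(s)$. Then (1) becomes
$$y_i=Ty_{i-1},\qquad T=F_1(1-\chi)+F_0\chi=F_1-(F_1-F_0)\chi . \tag{3}$$
The operator $F_1$ is a contraction, and $(F_1-F_0)\chi$ is Hilbert–Schmidt. Hence $z-T$ is Fredholm of index zero for $|z|>1$.

**Lemma 1.** *There is a constant $C$ with $\|e_i\|_\infty\le C\|y_{i-1}\|_2$. Moreover, $\rho_L$ is the larger of $1$ and the spectral radius of $T$.*

*Proof.* Write $k(t)=K_a\mathbb E[\hat w_i(t)]$. From (1),
$$e_i=\frac{K_vh-1-\tau s}{D}\,a_{i-1}+\frac{1+hs}{D}\,(ka_{i-1}).$$
Both filters have square integrable impulse responses. This gives the first claim and the upper bound on $\rho_L$.

Conversely, suppose $\|e_i\|_\infty=O(r^i)$ with $r>1$. The identity $v_i-V=(1+hs)^{-1}(v_{i-1}-V+se_i)$ gives
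$$\|v_i-V\|_\infty\le\|v_{i-1}-V\|_\infty+2\|e_i\|_\infty/h,$$
so $\|v_i-V\|_\infty=O(r^i)$. Equation (1) and $k_1<1$ then give $\|a_i\|_\infty=O(r^i)$, and (3) gives $\|y_i\|_2=O(r^i)$.

If $z$ is in the spectrum and $|z|>1$, there is $\psi\ne0$ with $T^*\psi=\bar z\psi$. Maneuvers are dense in real $\mathcal L_2$, so one of them has $\langle y_0,\psi\rangle\ne0$. For it, $\|y_i\|_2\ge c|z|^i$ with $c>0$, and therefore $r\ge|z|$. ∎

A wave $y_i(t)=z^ie^{st}$ can propagate at reception rate $\gamma_n$ when $s$ is a zero of
$$P_n(s)=D(s)-z^{-1}e^{\theta s}N_n(s).$$
For $\theta>0$ and $z\ne0$, this exponential polynomial has infinitely many zeros, and finitely many in each left half-plane. List the zeros of $P_0$, with multiplicity, so that $\operatorname{Re}\lambda_1\le\operatorname{Re}\lambda_2\le\cdots$. These real parts are continuous in $(\theta,z)$. Define
$$\Lambda=\{z\ne0:\operatorname{Re}\lambda_3(z)=\operatorname{Re}\lambda_4(z)\},\qquad R(\theta)=\sup_{z\in\Lambda}|z|,$$
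with $R=0$ if $\Lambda$ is empty. Also define
$$M_n(\eta)=\log\max_\omega|H_n(-\eta+j\omega)|,\qquad \Theta_n=\inf_{0<\eta<\alpha}\frac{M_n(\eta)}{\eta}. \tag{4}$$
At a point where $|H_n|$ is maximal on a vertical line, $-H_n'/H_n$ is real. We call it the *delay* at that point. The delay at $s=0$ is $h$.

**Lemma 2.** *Let $0\le\eta<\alpha$.*

*(a) If $|z|>e^{M_n(\eta)-\theta\eta}$, then $P_n$ has exactly three zeros to the left of the line $\operatorname{Re}s=-\eta$ and none on it. In particular, $R(\theta)\le e^{M_0(\eta)-\theta\eta}$.*

*(b) The last inequality is an equality if $\theta$ is the delay at a maximizer $s_*$ of $|H_0|$ on that line.*

*(c) If $\|H_n\|_\infty=1$, then $\Theta_n$ is at most the largest delay at the points where $|H_n(j\omega)|=1$.*

*Proof.* Part (a) is Rouché's theorem for $P_n$ and $D$ on large half-discs.

In (b), $f_0'(s_*)=0$. Thus $|f_0|$ increases from $s_*$ in at least two equally spaced directions. None of these runs along the line, so they occur on both sides of it. Take $s$ near $s_*$ in such a direction, and put $z=f_0(s)$. By (a), $s$ is among $\lambda_1,\lambda_2,\lambda_3$ exactly when it lies on the left. Letting $s\to s_*$ from both sides gives $\operatorname{Re}\lambda_3\ge-\eta\ge\operatorname{Re}\lambda_4$ at $z=f_0(s_*)$. So $f_0(s_*)\in\Lambda$.

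In (c), let $\theta$ exceed these finitely many delays. Near the corresponding points, $|f_n|$ strictly decreases to the left. Elsewhere on the imaginary axis it is bounded away from $1$, and it tends to zero at infinity. Hence $M_n(\eta)<\theta\eta$ for small $\eta>0$. ∎

For $|z|>1$, solve $Ty=zy$ for $y$ in terms of $g=\chi y$. This shows that $z$ is in the spectrum exactly when
$$W_L(z)=\chi(z-F_0)(z-F_1)^{-1}\chi$$
is singular on $\mathcal L_2[0,L]$. With $\hat g(s)=\int_0^Lg(t)e^{-st}dt$ and $\eta=0$,
$$(W_Lg)(t)=g(t)+\frac1{2\pi j}\int_{\operatorname{Re}s=-\eta}\Big(\frac{P_0}{P_1}-1\Big)\hat g(s)e^{st}ds. \tag{5}$$
If $M_1(\eta)<\theta\eta$, Lemma 2(a) allows the line to be moved to $\operatorname{Re}s=-\eta$. Formula (5) then extends $W_L$ analytically across $|z|=1$.

**Lemma 3.** *Let $Z$ be an open set of values of $z$. Suppose that on $Z$, $P_1$ has no zero on the line in (5) and exactly three to its left, none shared with $P_0$. Then there are analytic functions $\Delta_L$ on $Z$ with the following properties.*

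*(a) $W_L(z)$ is invertible if and only if $\Delta_L(z)\ne0$.*

*(b) $L^{-1}\log|\Delta_L|$ is locally bounded above, uniformly in $L\ge1$.*

*(c) Near any $z\notin\Lambda$ at which $P_1(\lambda_1)P_1(\lambda_2)P_1(\lambda_3)\ne0$, the function $\Delta_Le^{L(\lambda_1+\lambda_2+\lambda_3)}$ converges uniformly, as $L\to\infty$, to a function without zeros.*

The proof is in the Appendix. Since $P_0-P_1=z^{-1}(k_1-k_0)s^2e^{\theta s}$, the only common zero of $P_0$ and $P_1$ is $s=0$, and it occurs only at $z=1$.

### C. Growth and Boundedness of Spacing Errors

**Theorem 1.** *For every admissible design and every speed,*
$$\lim_{L\to\infty}\rho_L=\max\{1,R(\theta)\}.$$
*In particular, the limit does not depend on the reception rate outside the zone.*

*Proof.* The spectrum of $T$ lies in $|z|\le1+\|H_0\|_\infty$. Fix $\epsilon>0$. By Lemma 3(c) and compactness, for large $L$ it has no point with $|z|\ge\max\{1,R\}+\epsilon$. Lemma 1 gives the upper bound.

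For the lower bound, suppose $z_0\in\Lambda$ and $|z_0|>1$. Lemma 2(a) gives $\|H_0\|_\infty>1$. Consider the zeros of $P_0$ at $z_0$ with real part at most $\operatorname{Re}\lambda_3(z_0)$. After a substitution $z=z_0+\xi^m$, they continue as analytic branches in $\xi$.

No two of these branches have identical real parts. If two did, they would differ by a constant $jc$, and there would be three cases:

- They are nonconstant and $c\neq0$. Then $f_0$ has period $jc$, although its set of poles is finite and nonempty.
- They are nonconstant and $c=0$. Then $f_0'$ vanishes identically, which is false.
- They are constant. Then $N_0$ and $D$ share two zeros, so $H_0$ is a first-order lag and $\|H_0\|_\infty=1$.

It follows that $\Lambda$ is nowhere dense near $z_0$.

It also follows that the continuous function $U=-\operatorname{Re}(\lambda_1+\lambda_2+\lambda_3)$ is not harmonic on any disc about $z_0$. Indeed, as a function of $\xi$, $U$ is the maximum of the harmonic functions obtained from all triples of branches. Two triples that differ in one branch attain this maximum at $\xi=0$. If $U$ were harmonic, the minimum principle would make both identical to $U$. Two branches would then have identical real parts.

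Now suppose a small disc about $z_0$ contains no zero of $\Delta_L$, along a sequence $L\to\infty$. The functions $L^{-1}\log|\Delta_L|$ are harmonic and uniformly bounded above there, and they converge to $U$ off $\Lambda$. By Harnack's theorem, a subsequence converges to a harmonic function, which must be $U$. This is a contradiction. Hence every disc about $z_0$ contains an eigenvalue of $T$ for all large $L$. ∎

The next theorem extends the uniform bound of [1] to a road with a dead zone.

**Theorem 2.** *Suppose:*

- *$\theta>\Theta_1$;*
- *$R(\theta)<1$ and $\operatorname{Re}\lambda_3(1)<0$.*

*Then the platoon tolerates long zones. The second condition holds if $\theta>\Theta_0$, and more generally if $R<1$ on $[\theta,\infty)$.*

*Proof.* Choose $\eta\in(0,\alpha)$ with $r=e^{M_1(\eta)-\theta\eta}<1$. Lemma 3(c) applies at every $z$ with $|z|\ge1$. At $z=1$ this uses $\operatorname{Re}\lambda_3(1)<0$. For $|z|>1+\|H_0\|_\infty$, $W_L(z)$ is always invertible, and $W_L(\infty)=I$. By compactness, every sufficiently large $L$ satisfies
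$$\sup_{|z|\ge1}\|W_L(z)^{-1}\|<\infty. \tag{6}$$
Fix such an $L$. The constants below may depend on it.

In the space with weight $e^{\eta t}$, $F_1$ has norm $r$. Therefore $\|\chi F_1^i\chi\|\le e^{\eta L}r^i$. Take any functions $g_m$ supported in $[0,L]$, and put $u_i=\sum_{m=0}^iF_1^{i-m}g_m$. The inequality $\|u_i-g_i\|_2\le\|u_{i-1}\|_2$ gives
$$\|u_i\|_2^2\le\|u_{i-1}\|_2^2+2\|\chi u_i\|_2\|g_i\|_2.$$
Summing, and using Young's convolution inequality, we obtain
$$\sup_i\|u_i\|_2^2\le C\sum_m\|g_m\|_2^2. \tag{7}$$
The same argument applies to $F_1^*$. By duality,
$$\sum_i\|\chi F_1^iy_0\|_2^2\le C\|y_0\|_2^2. \tag{8}$$

Now take $g_i=\chi y_i$. Iterating (3) gives
$$y_i=F_1^iy_0-(F_1-F_0)u_{i-1}. \tag{9}$$
Hence, for large $|z|$,
$$W_L(z)\sum_iz^{-i}g_i=\sum_iz^{-i}\chi F_1^iy_0.$$
Equations (6) and (8), with Parseval's identity, give $\sum_i\|g_i\|_2^2\le C\|y_0\|_2^2$. Equations (7) and (9) then give $\sup_i\|y_i\|_2\le C\|a_0\|_2$. Lemma 1 yields the required bound.

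If $\theta>\Theta_0$, the second condition follows from Lemma 2(a). Suppose instead that $R<1$ on $[\theta,\infty)$. Since $0$ is a zero of $P_0$ when $z=1$, the closed conditions $\operatorname{Re}\lambda_3(1)\ge0$ and $\operatorname{Re}\lambda_4(1)\le0$ partition this interval. The latter holds at large time gaps, so it holds throughout. ∎

## III. Standstill Distance for One-Predecessor Lookup

### A. Given Gains

Formula (4) gives the exact critical distance under a condition that is easy to check.

**Corollary 1.** *Suppose:*

- *$|H_1(j\omega)|<1$ for $\omega\ne0$, and $\|H_0\|_\infty>1$;*
- *the infimum defining $\Theta_0$ is first attained at $\eta_c\in(0,\alpha)$, and $|H_0(-\eta_c)|<e^{M_0(\eta_c)}$.*

*Then the platoon tolerates long zones if $d>(\Theta_0-h)V$. For every $d>0$ slightly below this value, all sufficiently long zones have $\rho_L>1$.*

*Proof.* Lemma 2(c) gives $\Theta_1\le h$, so Theorem 2 proves the first claim.

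For $\eta$ near $\eta_c$, the maximum in (4) is attained only at $\omega\ne0$. Each maximizing $\omega^2$ is a double root of the cubic $e^{2M_0}|D|^2-|N_0|^2$, so it is unique. Thus $M_0$ is continuously differentiable near $\eta_c$, and $M_0'$ is the delay at the maximizer.

We have $M_0'(\eta_c)=\Theta_0$. By the mean value theorem, $M_0'<\Theta_0$ at points arbitrarily close to $\eta_c$ on its left. So every $\theta$ slightly below $\Theta_0$ equals some $M_0'(\eta)$. Lemma 2(b) gives $R(\theta)=e^{M_0(\eta)-\theta\eta}>1$, and Theorem 1 applies. ∎

### B. Arbitrary Gains

The most amplified wave stands still on the road when its delay equals the time gap. We now show that no tuning can make this delay small.

**Theorem 3.** *Suppose an admissible design satisfies*
$$h+\frac d{V_{\max}}<\frac{2\tau}{1+k_0}.$$
*Then $\|H_0\|_\infty>1$, and at some speed $V_*<V_{\max}$ we have $\rho_L\to\|H_0\|_\infty$.*

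*The constant is sharp. For every $h>2\tau/(1+k_0)$, there are admissible $K_v,K_p$ that tolerate long zones at every speed and every $d>0$.*

*Proof.* Let $m=\|H_0\|_\infty\ge1$ be attained at $j\omega_*$, and let $\theta_*$ be the delay there. The bounded real lemma [14] states that a stable, strictly proper real rational function of norm at most $1$ has a minimal realization $(A,B,C)$ with
$$Q=A+A^T+BB^T+C^TC\preceq0.$$
Apply it to $H_0/m$. The eigenvalues of $A$ are among the zeros of $D$, so $\operatorname{tr}A\ge-1/\tau$. Taking the trace of $Q$, and expanding $H_0$ at infinity, we get
$$\|B\|^2+\|C\|^2\le2/\tau,\qquad CB=k_0/(m\tau).$$

Put $\xi=(j\omega_*-A)^{-1}B$ and $\zeta=C\xi$, so that $|\zeta|=1$. Then $\xi^*Q\xi=|B^T\xi-1|^2$. This forces $B^T\xi=1$ and $Q\xi=0$. The latter equation rearranges to $C(j\omega_*-A)^{-1}=\zeta\xi^*$. Hence
$$\theta_*=\bar\zeta\,C(j\omega_*-A)^{-2}B=\|\xi\|^2.$$
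Applying the Cauchy–Schwarz inequality to $(B^T+\bar\zeta C)\xi=2$ gives
$$\theta_*\ge\frac{4}{\|B\|^2+\|C\|^2+2|CB|}\ge\frac{2\tau}{1+k_0}. \tag{10}$$

If $m=1$, we could take $\omega_*=0$ and $\theta_*=h$, contrary to the hypothesis. So $m>1$. By (10), the speed $V_*=d/(\theta_*-h)$ lies in $(0,V_{\max})$. Lemma 2(b) with $\eta=0$ gives $R(\theta_*)=m$, and Theorem 1 applies.

For sharpness, fix $K_v$ and take $K_p$ large. The polynomial $D$ is Hurwitz because $h>\tau$, and (2) is positive for both $n$. Lemma 2(c) gives $\Theta_0,\Theta_1\le h<\theta$, so Theorem 2 applies. ∎

**Remark.** At speed $V_*$, one long zone produces nearly the same growth factor as poor reception on the entire road.

### C. Short Headways

For short headways, much more spacing is needed than Theorem 3 requires.

**Theorem 4.** *Let $\gamma_0=0<\gamma_1$ and $\tau<h\le7\tau/6$. There are admissible gains $(K_a,K_v,K_p)$ that tolerate long zones at every speed in $(0,V_{\max}]$ if and only if*
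$$\frac1h+\frac1{h+d/V_{\max}}<\frac1\tau. \tag{11}$$
*If (11) fails, every admissible design has a speed in this interval at which $\lim_{L\to\infty}\rho_L>1$. Condition (11) remains sufficient for all $\tau<h<2\tau$.*

*Proof.* Take $\tau h/(h-\tau)$ as the unit of time, and put $\delta=h/\tau-1\in(0,1)$. Then $h=\delta$ and $\tau=\delta/(1+\delta)$, and (11) reads $h+d/V_{\max}>1$. Write $K_v=2\kappa/(1+\delta)$ and $K_p=2\beta/(1+\delta)$. Direct substitution gives
$$H_0(s-\eta)=\frac{2(\kappa s+b)}{\delta s^3+c_2s^2+c_1s+c_0}, \tag{12}$$
where, with $\epsilon=\delta\eta$,
$$\begin{aligned}
b&=\beta-\kappa\eta, & c_1&=2\kappa+2\delta\beta-2(1+\delta)\eta+3\delta\eta^2,\\
c_2&=1+\delta-3\epsilon, & c_0&=2\beta(1-\epsilon)-2\kappa\eta+(1+\delta-\epsilon)\eta^2 .
\end{aligned}$$

*Sufficiency.* Choose $k_1=(1-\delta)/(1+\delta)$, $\kappa=1$ and $\beta$ small. For $n=1$, the right side of (2) is $\nu^2$. So the design is admissible, and $|H_1(j\omega)|=1$ only at $\omega=0$ and $\omega^2=K_ph/\tau$. At the latter frequency the delay is
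$$\frac{\operatorname{Re}(D'\bar D-N_1'\bar N_1)}{|N_1|^2}=\frac{K_v(1-k_1)\omega^2+O(\beta^2)}{K_v^2\omega^2+O(\beta^2)}=h+O(\beta).$$
Lemma 2(c) gives $\Theta_1\le h+O(\beta)$.

Now take $\eta=\beta$ in (12). Then $b=0$, $c_1=2-2\beta+O(\beta^2)$ and $c_0=\beta^2(1-\delta-\delta\beta)$. For small $\beta$ the denominator is Hurwitz, so $\beta<\alpha$. Also $c_2^2>2\delta c_1$, because $(1+\delta)^2>4\delta$. Consequently,
$$\frac4{|H_0(j\omega-\beta)|^2}=(c_1-\delta\omega^2)^2+\Big(c_2\omega-\frac{c_0}\omega\Big)^2\ge c_1^2-2c_0c_2=4-8\beta+O(\beta^2).$$
Thus $\Theta_0\le1+O(\beta)$. For small $\beta$, Theorem 2 applies at every $\theta\ge h+d/V_{\max}$.

*Necessity.* Lemma 4 in the Appendix gives a path in the closed left half-plane, from a pole of $H_0$ to the imaginary axis, on which $|e^sH_0(s)|>1$. Keeping $\theta=1$, move $s$ along this path, starting near the pole. Then hold $s$ on the imaginary axis and increase $\theta$ beyond $\Theta_0$. Throughout, put $z=f_0(s)$. Then $|z|>1$, and $s$ is a zero of $P_0$.

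At the start $|z|>\|H_0\|_\infty$, so Lemma 2(a) gives $\operatorname{Re}s\le\operatorname{Re}\lambda_3$. At the end, the same lemma gives $\operatorname{Re}s\ge\operatorname{Re}\lambda_4$. One of these two closed conditions holds at every stage, so both hold at some stage. There $z\in\Lambda$, and hence $R(\theta)>1$ for some $\theta\ge1$. If (11) fails, the corresponding speed $d/(\theta-h)$ is at most $V_{\max}$. Theorem 1 completes the proof. ∎

**Remark.** Suppose $5/7\le\gamma_1K_a<1$, and let $h$ be the minimum headway $2\tau/(1+\gamma_1K_a)$ of [1]. Then (11) becomes
$$h+\frac d{V_{\max}}>\frac{2\tau}{1-\gamma_1K_a}.$$
The required time gap is the headway formula with its sign reversed.

## IV. Multiple-Predecessor Lookup

Suppose that, outside the zone, each follower $i\ge r$ replaces the feedforward term in (1) by
$$\sum_{l=1}^rA_la_{i-l}-\sum_{l=2}^r\big[B_l(v_i-v_{i-l})+C_l(x_i-x_{i-l}+ld+lhv_i)\big],\qquad A_1\ne0.$$
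Inside the zone all these terms are lost. With $r=2$, this includes ideal CACC+ and the averaged CACC+ model of [1]. On the open road, position deviations satisfy $D_1\tilde x_i=\sum_lG_l\tilde x_{i-l}$. Here $D_1$ is a cubic with leading coefficient $\tau$, each $G_l$ has degree at most two, and $G_1=A_1s^2+N_0$ with $N_0=K_vs+K_p$.

**Theorem 5.** *Let $h,d,K_p>0$ and $K_v\ge0$. Suppose:*

- *$D$ and $D_1$ are Hurwitz;*
- *$D_1(j\omega)\ne\sum_l\zeta^lG_l(j\omega)$ for all real $\omega$ and all $|\zeta|<1$;*
- *$h+d/V_{\max}<2\tau$.*

*Then there is a speed below $V_{\max}$ at which every sufficiently long zone admits a motion with $\limsup_i\|e_i\|_\infty^{1/i}>1$. In this motion, vehicles $0,\dots,r-1$ have prescribed accelerations in $\mathcal L_2\cap\mathcal L_\infty$.*

The second hypothesis follows from the criterion $\sum_l\|G_l/D_1\|_\infty\le1$ used in [1].

*Proof.* The argument for Theorem 3 gives $\|H_0\|_\infty>1$ and a speed below $V_{\max}$ with $R(\theta)=\|H_0\|_\infty$. These facts involve only $H_0$. Redefine
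$$P_1=D_1-\sum_l(e^{\theta s}/z)^lG_l.$$
For $|z|>1$ it has no imaginary zero. By continuation from $z=\infty$, it has exactly three zeros in the left half-plane.

Only finitely many $z$ allow $P_0$ and $P_1$ a common zero $s$. If $N_0(s)\ne0$, then $s$ solves the rational equation $D_1=\sum_lG_lH_0^{-l}$. This equation fails at $j\omega_*$, so it has finitely many solutions, each of which determines $z$. If $N_0(s)=0$, then $G_1(s)\ne0$, so $P_1(s)=0$ is a nontrivial polynomial equation in $1/z$.

The set $\Lambda\cap\{|z|>1\}$ has no isolated point. At such a point, the function $U$ from Theorem 1 would be continuous and harmonic on a punctured disc, hence harmonic on the whole disc. So this set contains a point $z_0$ outside the finite exceptional set. Lemma 3 holds for the new $P_1$ near $z_0$, as its proof notes. The last step of Theorem 1 then gives, for all large $L$, a point $|z|>1$ and a function $g\ne0$ with $W_L(z)g=0$.

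Let $X$ have Fourier transform $\hat g/P_1$. Then $X$ and its first three derivatives are in $\mathcal L_2$. Moreover, $P_1(d/dt)X=0$ outside $[0,L]$ and $P_0(d/dt)X=0$ inside. Hence $\tilde x_i(t)=z^iX(t-i\theta)$ solves the platoon equations. Its spacing errors have norm $c|z|^i$, where $c>0$ because $1+jh\omega-e^{j\theta\omega}/z$ never vanishes. Its real or imaginary part is the required motion. ∎

## V. Numerical Example

The following figures are rounded evaluations of the formulas above. Take the Lincoln MKZ design of [1]: $\tau=0.37$ s, $h=0.6$ s, $(K_a,K_v,K_p)=(0.8,1.5,2)$ and $\gamma_1=0.467$. By (2), it is string stable on the open road.

For $\gamma_0=0$, we find $\|H_0\|_\infty\approx1.14$, attained at $1.97$ rad/s with delay $1.08$ s. If $d=7$ m, then $V_*\approx14.5$ m/s. At this speed a long zone makes the maximum spacing error grow by about 14% per vehicle.

Corollary 1 applies with $\eta_c\approx0.33\ \mathrm{s}^{-1}$ and $\Theta_0\approx1.78$ s. To tolerate long zones at all speeds up to 25 m/s, these gains need a standstill distance of about 30 m.

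With $\gamma_1K_a=0.8$, the minimum headway is $0.41$ s. At this headway, Theorem 4 requires a spacing above 92 m at 25 m/s, whatever the gains. By Theorem 3, a headway just above $0.74$ s with $d=7$ m and suitable gains needs less than 26 m.

## VI. Conclusion

When packet loss is tied to a place on the road, the standstill distance becomes a stability parameter. For linearized mean dynamics, we found the limiting error growth caused by a long dead zone and a sharp lower bound on the time gap. For zones without reception and $\tau<h\le7\tau/6$, we also found the exact trade-off between headway and standstill distance.

Several questions remain open. For $7\tau/6<h<2\tau$, our results only place the optimal time gap between $2\tau$ and $\tau h/(h-\tau)$. We have not treated short zones, and the constant in Theorem 2 depends on the zone length. When reception is random, that theorem bounds only the mean error. Actuator saturation, and controllers that change their headway on entering a zone, also lie outside the model.

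## Appendix

### A. Reduction to a Three-by-Three Determinant

*Proof of Lemma 3.* Besides the stated hypotheses, we use only that $P_n$ is analytic in $(s,z)$ and equals $\tau s^3+O(|s|^2)$ in each left half-plane, locally uniformly in $z$. The proof therefore also covers Section IV. All contour integrals below include the factor $1/(2\pi j)$.

Put $\sigma=P_0/P_1$. Let $p$ be the monic cubic formed from the three left zeros of $P_1$. Its coefficients are analytic in $z$. Let $\mathcal C$ consist of small positively oriented circles about these zeros. Let $\ell$ be an upward vertical line to the left of $\mathcal C$ and of all zeros of $P_0$ and $P_1$. Moving the line in (5) to $\ell$ gives
$$W_L=\mathcal V+\mathcal K,\qquad(\mathcal Kg)(t)=\oint_{\mathcal C}\sigma\hat g\,e^{st}ds .$$
Here $\mathcal V$ is the compression to $[0,L]$ of the multiplier $\sigma$ on $\ell$. Both $\sigma$ and $1/\sigma$ are bounded and analytic to the left of $\ell$. By the Paley–Wiener theorem, both multipliers are anticausal. Their compressions to an interval are therefore inverse to each other.

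For polynomials $q$ of degree at most two, put
$$\phi_q(t)=-\oint_{\mathcal C}e^{s(t-L)}\frac qp\,ds.$$
These functions form a three-dimensional space containing the range of $\mathcal K$. Hence $W_L$ is singular exactly when it annihilates $g=\mathcal V^{-1}\phi_q$ for some $q\ne0$.

The restriction of $\phi_q$ to $t<L$ has transform $e^{-sL}q/p$ on $\ell$. By anticausality, $g$ is the restriction to $t>0$ of the function with transform $\Gamma=e^{-sL}q/(p\sigma)$. Thus, for $s$ to the right of $\ell$,
$$\hat g(s)=\int_\ell\frac{\Gamma(\lambda)}{s-\lambda}\,d\lambda,\qquad W_Lg=\phi_q+\mathcal Kg=\oint_{\mathcal C}\sigma(\hat g-\Gamma)e^{st}ds .$$
The function $p\sigma$ is analytic and nonzero inside $\mathcal C$. So $W_Lg=0$ exactly when $(\hat g-\Gamma)/p$ has no pole there. Equivalently, $\oint_{\mathcal C}(\hat g-\Gamma)\tilde q/p\,ds=0$ for every polynomial $\tilde q$ of degree at most two.

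For $\lambda\in\ell$, we have $\oint_{\mathcal C}\frac{\tilde q(s)}{p(s)(s-\lambda)}ds=-\tilde q(\lambda)/p(\lambda)$. The condition therefore becomes
$$\mathcal B_L(q,\tilde q):=\Big(\int_\ell+\oint_{\mathcal C}\Big)e^{-sL}\,\frac{q\tilde q\,P_1}{p^2P_0}\,ds=0\quad\text{for all }\tilde q .$$
Let $\Delta_L$ be the determinant of this bilinear form in the basis $1,s,s^2$. This proves (a). The contours can be fixed locally in $z$, and the factor multiplying $e^{-sL}$ is $O(|s|^{-2})$. Analyticity and (b) follow.

For (c), move $\ell$ to a line $\operatorname{Re}s=\mu$ that avoids the zeros of $p$, with $\operatorname{Re}\lambda_3<\mu<\operatorname{Re}\lambda_4$. The residues at the zeros of $p$ that are crossed cancel their circles. The new line and the remaining circles contribute $O(e^{-\mu L})$.

Put $p_0=(s-\lambda_1)(s-\lambda_2)(s-\lambda_3)$. Let $J$ be multiplication by $s$ modulo $p_0$. Let $\mathcal B(q,\tilde q)$ be the sum of the residues of $q\tilde qP_1/(p^2P_0)$ at the zeros of $p_0$. This form is nondegenerate, because $p_0P_1/(p^2P_0)$ is analytic and nonzero at those zeros. As matrices,
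$$\mathcal B_L=-\mathcal Be^{-LJ}+O(e^{-\mu L}).$$
The eigenvalues of $J$ are $\lambda_1,\lambda_2,\lambda_3$, so $e^{-\mu L}e^{LJ}\to0$. Hence $\mathcal B_Le^{LJ}\to-\mathcal B$ locally uniformly. Taking determinants proves (c). ∎

### B. A Path of Amplified Waves

**Lemma 4.** *In the notation of (12), let $\delta\le1/6$ and let the design be admissible. There is a continuous path $s(\eta)=-\eta+j\omega(\eta)$, $0\le\eta<\alpha$, that tends to a pole of $H_0$ and satisfies $|H_0(s(\eta))|>e^\eta$.*

*Proof.* We first bound $\kappa$. In (2) with $n=1$, take $\nu=tK_p$, where $t=\delta^2/(1-\delta)$. Maximizing over $k_1$ gives
$$2K_vt\le t^2K_p+(1-k_1^2)\frac{1+\delta}{1-\delta}-2(1-k_1)\le t^2K_p+\frac{4t}{1+\delta}.$$
Therefore
$$u:=\max\{\kappa-1,0\}\le0.6\,\delta^2\beta . \tag{13}$$

Let $0\le\eta<\alpha$ and $\eta\le2$, so that $\epsilon\le1/3$. The denominator of (12) is Hurwitz, so
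$$x=c_0/c_2>0,\qquad G=(c_1-\delta x)/2>0.$$
The definition of $x$ reads
$$2\beta(1-\epsilon)=c_2x+2\kappa\eta-(1+\delta-\epsilon)\eta^2. \tag{14}$$
Using this to eliminate $\beta$ from $G$, we find
$$G=1-\eta+\delta\eta^2+\frac{\kappa-1+\frac12\delta^2\big((1-2\eta)x+\eta^2\big)}{1-\epsilon}. \tag{15}$$
Since $c_2\le\frac76(1-\epsilon)$ and $1+\delta-\epsilon\ge2\delta$, equation (14) gives $\beta\le\frac7{12}x+\eta+3u$. Combined with (13), this yields
$$u\le\delta^2(0.37x+0.64\eta). \tag{16}$$
At $\eta=2$, equations (15) and (16) would give $G\le-\frac13+\frac{3.28}{24}<0$. Hence $\alpha\le2$, and our estimates cover all $\eta<\alpha$.

Subtract $\kappa e^{-\eta}$ from (15), and use (16) together with
$$0\le1-(1-\epsilon)e^{-\eta}\le\tfrac76\eta,\qquad e^{-\eta}\ge1-\eta+\frac{\eta^2}{2+\eta}.$$
The result is
$$G-\kappa e^{-\eta}\le\Big(0.22-\frac1{2+\eta}\Big)\eta^2+\frac{\delta^2(1-\eta)x}{2(1-\epsilon)} .$$
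The right side is negative for $\eta\ge1$. For $\eta\le1$, it is at most $0.6\delta^2xe^{-\eta}-0.11\eta^2$, which is negative if $x\le6\eta^2$. If $\eta\le1$ and $x>6\eta^2$, then (14) gives $2b\ge0.8x-1.2\eta^2\ge0.6x$. So at each $\eta$ one of the following holds:
$$\text{(i) } e^\eta G<\kappa;\qquad\text{(ii) } e^\eta G\le\kappa+0.6\delta^2x\ \text{ and }\ 0.3x\le b\le\beta .$$

*Case $\delta\beta\le6$.* Choose $\omega^2=x$. By (12),
$$|H_0(s(\eta))|^2=(\kappa^2+b^2/x)/G^2.$$
Under (i), the required inequality is immediate. Under (ii), we have $\kappa\le1.6$ and $x\le20/\delta$, so
$$(e^\eta G)^2\le\kappa^2+x(1.2\kappa\delta^2+0.36\delta^4x)<\kappa^2+0.09x\le\kappa^2+b^2/x .$$

At $\eta=\alpha$, the denominator of (12) has a zero $j\omega$. Since $c_2\ge1-5\delta>0$, its real part gives $\omega^2=c_0/c_2$. The path therefore tends to a zero of $D$. The numerator cannot cancel it: cancellation requires $\omega=b=0$, whereas $b=0$ implies $c_0=(1+\delta-\epsilon-2\kappa\delta)\eta^2>0$.

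*Case $\delta\beta>6$.* Choose $\omega^2=c_1/\delta$. Then $|H_0(s(\eta))|\ge\delta b/(c_2G)$. Here $\beta>36$, so (13) gives $b\ge\beta-2\kappa\ge0.9\beta$. Under either (i) or (ii), $e^\eta G\le1+2.6\delta^2\beta$. Thus
$$\frac{e^\eta}{|H_0(s(\eta))|}\le\frac{7/6}{0.9}\Big(\frac1{\delta\beta}+2.6\delta\Big)<0.8 .$$

Finally, $c_0\ge\frac43\beta-0.2\beta>0$. So at $\eta=\alpha$, the imaginary zero of the denominator has $\omega\ne0$ and $\omega^2=c_1/\delta$. The path tends to the corresponding nonreal zero of $D$. This is a pole of $H_0$, because $N_0$ has no nonreal zero. ∎
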